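# Rank-Constrained Kernel Consensus: A Sharp Many-View Threshold for Two Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable multiple kernel clustering (SMKC; Liang et al., 2024) fits a low-rank proxy to each base kernel and ties the proxies to a low-rank consensus. We determine how small a cluster separation this objective can handle when there are many views. We consider two balanced Gaussian clusters, $V$ independent views of equal strength, and full Gaussian kernel matrices whose squared bandwidth is at least half the expected squared noise norm. The sample size $n$ and dimension $d$ grow with $n/d\to\alpha$, while $V$ is fixed but arbitrary. The separation $\theta$ is normalized so that the spectral threshold of a single view is $1$.

We give an explicit threshold $\theta_*\le1$ that does not depend on $V$. Below it, the embedding of every global minimizer has squared overlap $O(1/V)$ with the labels. Above it, the overlap is $1-O(V^{-1/2})$. For the weights and limiting bandwidth of SMKC, $\theta_*=1$ whenever $\alpha\ge1.3$. In contrast, the plain average of the kernels has overlap $1-O(1/V)$ at every $\theta>0$. We also prove that, for every $\alpha$ and every $\theta<1$, all iterates of the SMKC algorithm have overlap $O(1/V)$.

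## 1. Introduction

One reason to collect several views of a dataset is that views which are useless separately may be informative together. Whether a clustering method gains from this depends on what it discards from each view.

Liang et al. (2024) observe that, for a well-separated mixture of $k$ isotropic Gaussians, the expected Gaussian kernel matrix is close to rank $k$. They also prove that the normalized empirical kernel is within about $d^{-1/2}$ of its expectation. Their method, SMKC, therefore learns a rank-$k$ proxy of each kernel jointly with a rank-$k$ consensus $K^*$. Their remaining guarantees compare an anchor approximation with $K^*$, so their value for clustering depends on when $K^*$ itself contains the clusters.

We answer this question for two balanced clusters and many independent, equally strong views, with $n$ proportional to $d$ and a bandwidth that is not too small (Assumption 3.1). Single-view theory does not give the answer. The consensus feeds back into every proxy, so it could pull a weak signal out of the noise in all views at once. The consensus also depends on the noise of every view and is defined by a nonconvex problem.

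In this setting we prove three results.

1. **The threshold of the objective.** We find the exact separation $\theta_*$ at which global minimizers pass from vanishing to full overlap with the labels as $V$ grows. The formula covers every fixed weight on the consensus term.
2. **A limit on any improved guarantee.** For each fixed weight, $\theta_*$ equals the single-view threshold once $n/d$ is large enough. It is then $\sqrt V$ times the threshold of plain kernel averaging.
3. **A lower bound for the algorithm.** Below the single-view threshold, every iterate has overlap $O(1/V)$, even when the global minimizer succeeds. In an explicit parameter range, two iterations also destroy a nearly perfect starting point.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the baseline and the method under study. Section 5 states the theorems, Section 6 gives examples, and Section 7 lists limitations. All proofs are in Appendix A.

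## 2. Related Work

### 2.1. Kernel Matrices of Gaussian Data

El Karoui (2010) showed that smooth kernel matrices become essentially linear when $n$ and $d$ are proportional. Couillet & Benaych-Georges (2016) developed this for spectral clustering of Gaussian mixtures. The leading eigenvectors then undergo the phase transition of Baik et al. (2005), which we use in the form proved by Benaych-Georges & Nadakuditi (2011).

That theorem requires the low-rank perturbation to be independent of the noise, which a learned consensus is not. We obtain estimates that are uniform over the consensus by adapting the classical Sudakov–Fernique bound on the norm of a Gaussian matrix (see Vershynin, 2018, Section 7.3).

### 2.2. Fusion of Multiple Views

The closest work is that of Baharav et al. (2025). For matrices with a shared singular subspace, they find the exact performance of two estimators. Stack-SVD concatenates the matrices before truncating, and it pools weak signals. SVD-Stack truncates each matrix first, and it fails when all matrices are below the single-matrix threshold. These correspond to our averaging baseline and to the initialization of SMKC. Neither has feedback from the consensus to the views.

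Lebeau et al. (2024) and Yang et al. (2026) obtain thresholds in other multi-view spiked models. Coupling per-view solutions to a consensus also underlies co-regularized spectral clustering (Kumar et al., 2011). We know of no earlier threshold for the global minimizers of the SMKC objective, and no earlier lower bound that holds for all of its iterations.

## 3. Notations and Assumptions

**Mathematical notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $x_+=\max(x,0)$. The symbol $[A]_2$ denotes any best Frobenius approximation of $A$ of rank at most two. A bar denotes an average over views.

Limits are taken as $n\to\infty$ with $V\ge2$ fixed, and "w.h.p." means with probability tending to one. The constant $C$ may change between occurrences. It depends on the parameters $\alpha,\beta,\gamma,\theta$ below, but never on $V$, $n$ or the iteration number.

**Assumption 3.1.** Fix $\alpha>0$, $\beta\in(0,2]$ and $\theta>0$. Let $n$ be even, let $n/d\to\alpha$, and let the labels $\zeta\in\{\pm1\}^n$ sum to zero. The samples of view $v$ are
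$$
x_i^{(v)}=\zeta_i\mu^{(v)}+\epsilon_i^{(v)},\qquad \|\mu^{(v)}\|^2=\frac{\theta}{\sqrt{nd}} .
$$
Here the $\mu^{(v)}$ are deterministic, and all $\epsilon_i^{(v)}\sim\mathcal N(0,I_d/d)$ are independent. The base kernels are
$$
K_v(i,j)=\exp\big(-\beta\|x_i^{(v)}-x_j^{(v)}\|^2/2\big).
$$

This is an instance of the model of Liang et al. with $k=2$, unit noise scale and squared bandwidth $1/\beta$. Their experiments set the squared bandwidth to the mean squared distance, which corresponds in the limit to $\beta=1/2$. We abbreviate
$$
a=\sqrt\alpha,\qquad \kappa=\frac{e^\beta-1}{\beta},\qquad \nu=a+\frac\kappa a,\qquad z=\frac{\zeta}{\sqrt n}.
$$

If $H\in\mathbb R^{n\times2}$ contains the two leading left singular vectors of a matrix $K$, the **overlap** of $K$ is
$$
\operatorname{ov}(K)=\|H^\top z\|^2\in[0,1].
$$
For the consensus, $H$ is the embedding that SMKC passes to $k$-means.

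## 4. Motivation and Method

### 4.1. The Expectation and the Average Kernel

An off-diagonal entry of $\mathbb EK_v$ depends only on whether the two labels agree. Its leading eigenvectors are therefore $\mathbf 1/\sqrt n$ and $z$, so $\operatorname{ov}(\mathbb EK_v)=1$. The relevant eigengap of $\mathbb EK_v/n$ is of order $\|\mu^{(v)}\|^2$. The $d^{-1/2}$ concentration bound and the Davis–Kahan theorem thus justify a rank-two proxy only when $\theta\gg\sqrt n$.

Much smaller separations can be recovered. The following baseline is the Gaussian-kernel counterpart of the Stack-SVD formula of Baharav et al. (2025).

**Proposition 4.1.** *Under Assumption 3.1, if $V\theta^2>1$, the average kernel $\bar K$ satisfies*
$$
\operatorname{ov}(\bar K)\longrightarrow\frac{V\theta^2-1}{V\theta^2+a\theta}\quad\text{in probability.}
$$

**Remark.** At any fixed $\theta>0$, the limit is $1-O(1/V)$. The failures proved below are therefore not caused by a lack of information.

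### 4.2. The Objective

For a fixed weight $\gamma>0$, consider
$$
\min_{\operatorname{rank}\widetilde K_v\le2,\ \operatorname{rank}K^*\le2}\ \sum_{v=1}^V\Big(\|\widetilde K_v-K_v\|_F^2+\gamma\|\widetilde K_v-K^*\|_F^2\Big).\tag{1}
$$
The variables need not be symmetric. The case $\gamma=1$ is Eq. (6) of Liang et al. We allow other weights to see whether tuning would help, and we put $\omega=\gamma/(1+\gamma)$.

### 4.3. Optimization

Alternating minimization, started from $\widetilde K_v=[K_v]_2$, produces
$$
K^{(1)}=\Big[\frac1V\sum_v[K_v]_2\Big]_2,\qquad
K^{(T+1)}=\Big[\frac1V\sum_v\Big[\frac{K_v+\gamma K^{(T)}}{1+\gamma}\Big]_2\Big]_2.\tag{2}
$$
For $\gamma=1$, this is their Algorithm 1 with every sample used as an anchor.

## 5. Theoretical Analysis

**1. The global minimizers.** Define
$$
\theta_*=\min_{y\ge1}\left\{y-\frac{(y-1)\sqrt{\omega\,\big(y^2+2(\nu+1)y+1\big)}}{a+y}\right\}.\tag{3}
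$$
The minimum exists because $\omega<1$. Taking $y=1$ shows that $\theta_*\le1$.

**Theorem 5.1.** *Let Assumption 3.1 hold, let $\gamma>0$, and suppose $\theta\ne\theta_*$. There is a constant $C$ such that, for every $V$, w.h.p. every global minimizer of (1) satisfies*
$$
\operatorname{ov}(K^*)\le\frac CV\quad\text{if }\theta<\theta_*,\qquad\qquad
\operatorname{ov}(K^*)\ge1-\frac C{\sqrt V}\quad\text{if }\theta>\theta_* .
$$

**Remark.** The requirement $\theta\gg\sqrt n$ from Section 4.1 can thus be lowered to $\theta>\theta_*$ when there are many views. No guarantee that holds for all large $V$ can go lower. There is no conflict with the anchor bounds of Liang et al., which compare two consensus matrices and do not involve the labels.

**Corollary 5.2.** *If $\alpha\ge1$ and $a+1\ge\gamma(1+\kappa/a)$, then $\theta_*=1$. For $\gamma=1$, it suffices that $\alpha\ge\kappa$. For $\gamma=1$ and $\beta=1/2$, it suffices that $\alpha\ge1.3$.*

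**Remark.** Every fixed weight meets this condition once $n/d$ is large enough. In the other direction, $\theta_*\to-\infty$ as $\alpha\to0$, as the choice $y=2$ shows. So the objective does pool weak views when $n/d$ is small enough.

The mechanism is as follows. Each proxy spends one direction on a nearly constant vector, and below the single-view threshold it spends the other on noise. The consensus can change this choice only if its own second eigenvalue exceeds a positive critical value. Such an eigenvalue has a quadratic cost in every view. Formula (3) compares the gain with the cost. Both are proportional to $V$, so adding views does not change the comparison.

**2. The iterates.** The algorithm fails below the single-view threshold regardless of $\theta_*$.

**Theorem 5.3.** *Let Assumption 3.1 hold with $\theta<1$, and let $\gamma>0$. There is a constant $C$ such that the following hold w.h.p. for every $V$.*

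1. *The iterates (2) satisfy $\sup_{T\ge1}\operatorname{ov}(K^{(T)})\le C/V$.*
2. *Suppose also that $\gamma(\kappa+a\theta)<a(a+1)(1-\theta)$. If the iteration starts from $K^{(1)}=[\bar K]_2$ instead, then $\sup_{T\ge3}\operatorname{ov}(K^{(T)})\le C/V$.*

**Remark.** The supremum is inside the probability. The bounds therefore cover every stopping rule, including rules whose running time grows with $n$.

## 6. Examples

Take $\gamma=1$ and $\beta=1/2$, so that $\kappa=2(\sqrt e-1)=1.297\ldots$. The table lists overlaps implied by the results above. Its entries are not simulations.

| Estimator | $\alpha=4,\ \theta=1/2$ | $\alpha=1/4,\ \theta=3/4$ |
|---|---|---|
| Average kernel | $(V-4)/(V+4)$, for $V>4$ | $(9V-16)/(9V+6)$ |
| Any global minimizer of (1) | $O(1/V)$ | $1-O(V^{-1/2})$ |
| Any iterate of (2) | $O(1/V)$ | $O(1/V)$ |

In the first example, the objective itself prefers an uninformative consensus. The second part of Theorem 5.3 also applies, since $\kappa+1<3$. Starting from the average kernel, two updates reduce the overlap from $1-O(1/V)$ to $O(1/V)$.

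In the second example, taking $y=3$ in (3) gives $\theta_*<0.63$. The objective identifies the clusters, but the algorithm never finds them.

## 7. Conclusions and Limitations

For two balanced Gaussian clusters and many independent views, we have located the threshold of the full-kernel SMKC objective. Under Corollary 5.2 it equals the single-view threshold. Averaging the kernels before imposing a rank constraint lowers that threshold by a factor of $\sqrt V$.

The analysis has three limitations.

1. **Model.** We assume equal variances, equally strong views, $k=2$ and $\beta\le2$. We treat full kernels and make no claim about runs with fewer anchors.
2. **Output.** The theorems concern the embedding. We do not analyze the final $k$-means step.
3. **Range.** The constants are not explicit, so the bounds are informative only for large $V$. We do not treat $\theta=\theta_*$, or the iteration when $\theta\ge1$.

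## A. Proof

We multiply all kernels by $e^\beta/\beta$, which changes no overlap. Let $c=\kappa-1$, let $\mathcal H=\mathbf 1^\perp$, and let $P$ be the projection onto $\mathcal H$. We write $N|_{\mathcal H}$ for the compression of $N$ to $\mathcal H$, and we extend operators on $\mathcal H$ by zero.

Convergence is in probability, bounds involving $C$ hold w.h.p., and $o(1)$ for a vector or matrix refers to its norm. Since $V$ is fixed, an $o(1)$ term can be absorbed into $C/V$.

### A.1. The proof of Proposition 4.1

The first lemma separates the large rank-one part of each kernel from a bounded remainder.

**Lemma A.1.** *We can write $K_v=w_vw_v^\top+M_v$, where $\|M_v\|\le C$ and*
$$
w_v=\beta^{-1/2}\mathbf 1+\psi_v+o(1),\qquad
M_v|_{\mathcal H}=cI+E_vE_v^\top+\xi_v\xi_v^\top+o(1),\qquad
\xi_v=\sqrt{a\theta}\,z+g_v .
$$
*Here, on an enlarged probability space:*

- *The vectors $g_v,\psi_v\in\mathcal H$ satisfy $\|g_v\|^2\to\alpha$ and $\|\psi_v\|^2\to\alpha\beta/2$. Inner products between distinct members of $\{z,g_1,\psi_1,\dots,g_V,\psi_V\}$ tend to zero.*
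- *The matrices $E_v:\mathbb R^{d-1}\to\mathcal H$ have independent $\mathcal N(0,1/d)$ entries in orthonormal bases. They are independent of each other and of all these vectors.*

*Proof.* Drop the index $v$. Let $X$ and $\mathcal E$ have rows $x_i$ and $\epsilon_i$. Let $D$ be diagonal with entries $\exp(-\beta(\|x_i\|^2-1)/2)$, and apply $f(s)=(e^{\beta s}-1)/\beta$ entrywise. The decomposition holds exactly with
$$
w=\beta^{-1/2}D\mathbf 1,\qquad M=Df(XX^\top)D .
$$

The matrix $\Gamma=XX^\top-\mathcal E\mathcal E^\top$ has rank at most two and bounded norm, and its entries are uniformly $O(\sqrt{\log n}/n)$. The entries of $\mathcal E\mathcal E^\top-I$ are uniformly $O(\sqrt{\log n/n})$. Hence $D=I+o(1)$. Taylor expansion gives the claimed form of $w$, with
$$
\psi=-\tfrac{\sqrt\beta}{2}\,P\big(\|\epsilon_i\|^2-1\big)_{i\le n}.
$$
Before projection, the entries of $\psi$ are independent and centered, with variance $\beta/(2d)$.

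For smooth $f$ and this Gaussian matrix, Theorem 2.1 of El Karoui (2010) states that
$$
f(\mathcal E\mathcal E^\top)=\Big(f(0)+\frac{f''(0)}{2d}\Big)\mathbf 1\mathbf 1^\top+f'(0)\,\mathcal E\mathcal E^\top+\big(f(1)-f(0)-f'(0)\big)I+o(1).
$$
By the mean value theorem, $f(XX^\top)-f(\mathcal E\mathcal E^\top)-\Gamma$ has off-diagonal entries $o(1)|\Gamma_{ij}|$ and diagonal entries $o(1)$, uniformly. Its norm is therefore $o(1)$, and
$$
M=XX^\top+cI+\tfrac{\beta}{2d}\mathbf 1\mathbf 1^\top+o(1).
$$

To obtain independence from $\psi$, keep the direction of each $\epsilon_i$ and replace its length by an independent copy. The new noise matrix has the same law, is independent of $\psi$, and differs from $\mathcal E$ by $o(1)$. Rotate $\mathbb R^d$ so that $\mu$ lies along the first axis. After applying $P$, call the first column of the new noise matrix $g$ and its other columns $E$. Since $n\|\mu\|^2\to a\theta$, the formula for $M|_{\mathcal H}$ follows. The limits of the norms and inner products follow from Chebyshev's inequality. □

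Put $\phi_v=\psi_v-\bar\psi$, so that $w_v-\bar w=\phi_v+o(1)$. Because $\beta\le2$ and $\sum_v\phi_v\phi_v^\top\preceq\sum_v\psi_v\psi_v^\top$,
$$
\|\phi_v\|^2\to\Big(1-\frac1V\Big)\frac{\alpha\beta}2,\qquad
\Big\|\sum_v\phi_v\phi_v^\top\Big\|\le\alpha+o(1).\tag{4}
$$

**Lemma A.2.** *Suppose $\|p\|\asymp\sqrt n$, $\|Pp\|=O(1)$, and $N$ is symmetric with $\|N\|=O(1)$. Up to the sign of $h_1$, the two leading eigenpairs $(\lambda_1,h_1)$ and $(\lambda_2,h_2)$ of $pp^\top+N$ satisfy*
$$
\sqrt{\lambda_1}\,h_1=p+O(n^{-1/2}),\qquad h_2=Ph_2+o(1),
$$
$$
\lambda_2=h_2^\top Nh_2+o(1)=\lambda_{\max}(N|_{\mathcal H})+o(1).
$$

*Proof.* Weyl's inequality gives $\lambda_1=\|p\|^2+O(1)$. Projecting $\lambda_1h_1=\langle p,h_1\rangle p+Nh_1$ onto $p^\perp$ gives $h_1=p/\|p\|+O(1/n)$, which proves the first claim. Every unit $h\perp h_1$ then has $\langle p,h\rangle^2=O(1/n)$. Moreover, the projection onto $h_1^\perp$ is $P+o(1)$. Maximizing the quadratic form over $h_1^\perp$ gives the other claims. □

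The next lemma is Theorems 2.1 and 2.2 and Remark 2.15 of Benaych-Georges & Nadakuditi (2011), specialized to the Marchenko–Pastur law. In our scaling, its inverse Cauchy transform is $s\mapsto1/s+j/(1-\alpha s)$.

**Lemma A.3.** *Let $E$ be $(n-1)\times d'$ with independent $\mathcal N(0,1/d)$ entries, where $d'/d\to j>0$. Let $S\succeq0$ be independent of $E$, with fixed rank and convergent eigenvalues, the largest tending to $\tau$. Then*
$$
\lambda_{\max}(EE^\top+S)\to
\begin{cases}\tau+j\tau/(\tau-\alpha),&\tau>\alpha+a\sqrt j,\\ (a+\sqrt j)^2,&\text{otherwise.}\end{cases}
$$
*Suppose exactly one limiting eigenvalue of $S$ exceeds $\alpha+a\sqrt j$. Then the second eigenvalue of $EE^\top+S$ tends to $(a+\sqrt j)^2$. Its leading eigenvector has limiting squared inner product $1-j\alpha/(\tau-\alpha)^2$ with the leading eigenvector of $S$, and is asymptotically orthogonal to the rest of the range of $S$.*

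*Proof of Proposition 4.1.* By Lemma A.1, $\bar K=\bar w\bar w^\top+N_0$, where $\|N_0\|\le C$ and
$$
VN_0|_{\mathcal H}=VcI+\sum_vE_vE_v^\top+S+o(1),\qquad S=\sum_v(\xi_v\xi_v^\top+\phi_v\phi_v^\top).
$$
The Gram matrix of the $\xi_v$ tends to $\alpha I+a\theta\mathbf 1\mathbf 1^\top$. Thus $S$ has one eigenvalue tending to $\tau=\alpha+a\theta V$, and by (4) the other limits are at most $\alpha$.

The leading eigenvector of $S$ is asymptotically parallel to $\sum_v\xi_v$. So is the projection of $z$ onto the range of $S$, and this projection has limiting squared length $V\theta/(a+V\theta)$.

Apply Lemma A.3 with $j=V$. Given $S$, the component of the leading eigenvector of $\sum_vE_vE_v^\top+S$ orthogonal to the range of $S$ has a uniformly distributed direction. Its inner product with $z$ therefore tends to zero. The limiting eigengap is positive, so Lemma A.2 transfers this eigenvector to $\bar K$. The overlap tends to
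$$
\frac{V\theta}{a+V\theta}\Big(1-\frac1{V\theta^2}\Big),
$$
as claimed. The same lemmas give
$$
\lambda_2(\bar K)\to\kappa+a\theta+\frac\alpha V+\frac a{\theta V}.\tag{5}
$$
□

### A.2. The proof of Theorem 5.1

We work with the scaled consensus $B=\gamma K^*$. The update in (2) becomes
$$
B^+=\Big[\frac\omega V\sum_v[K_v+B]_2\Big]_2 .
$$

Call $B$ **$L$-admissible** if it is positive semidefinite, has rank at most two, and satisfies $\|B-\gamma\bar w\bar w^\top\|\le L$. For fixed $L$, Lemma A.2 gives
$$
B=\gamma bb^\top+tuu^\top,\qquad b=\bar w+O(n^{-1/2}),\qquad 0\le t\le L,
$$
where $u\perp b$ is a unit vector. Put $m=\langle u,z\rangle^2$. Since $\langle w_v,z\rangle=o(1)$, we have $\operatorname{ov}(B)=m+o(1)$ whenever $t>0$.

Define on $\mathcal H$
$$
S_v=\xi_v\xi_v^\top+\omega\phi_v\phi_v^\top,\qquad A_v=cI+E_vE_v^\top+S_v .
$$
The identity
$$
w_vw_v^\top+\gamma bb^\top=\frac{(w_v+\gamma b)(w_v+\gamma b)^\top}{1+\gamma}+\omega(w_v-b)(w_v-b)^\top
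$$
and Lemma A.2 show that $[K_v+B]_2=q_vq_v^\top+\lambda_vh_vh_v^\top$. Here $(\lambda_v,h_v)$ is the second eigenpair of $K_v+B$, and
$$
\begin{gathered}
q_v=\frac{w_v+\gamma b}{\sqrt{1+\gamma}}+O(n^{-1/2}),\\
\lambda_v=h_v^\top(A_v+tuu^\top)h_v+o(1)=\lambda_{\max}(A_v+tuu^\top)+o(1).
\end{gathered}\tag{6}
$$
Both $u$ and $h_v$ lie within $o(1)$ of unit vectors in $\mathcal H$, and we identify them with such vectors inside bounded quadratic forms. Lemma A.2 is deterministic, so all these errors are uniform over $L$-admissible matrices and over choices in case of ties.

We next describe the limit of $\lambda_v$. Let $\tau(t,m)$ be the largest eigenvalue of
$$
\begin{pmatrix}\alpha+a\theta&\sqrt{a\theta tm}\\ \sqrt{a\theta tm}&t\end{pmatrix},
$$
and set
$$
\tau_+=\alpha+a,\qquad \ell(\tau)=c+\tau+\frac{\tau}{\tau-\alpha},\qquad \lambda_+=\ell(\tau_+),
$$
$$
\Lambda(t,m)=\ell\big(\max\{\tau_+,\tau(t,m)\}\big).
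$$
The function $\Lambda$ is continuous and nondecreasing in both variables. For $y\ge\theta$, the characteristic equation gives
$$
\tau(t,1)=\alpha+ay\iff t=a(a+y)(1-\theta/y).\tag{7}
$$
In particular, when $\theta<1$, we have $\tau(t,1)<\tau_+$ exactly when
$$
t<t_*:=a(a+1)(1-\theta).
$$

**Lemma A.4.** *The following hold, with constants that may also depend on $L$ or $t_0$.*

1. *For fixed $t\ge0$, $\lambda_{\max}(A_v+tzz^\top)\to\Lambda(t,1)$.*
2. *For fixed $L$, w.h.p. all $t\in[0,L]$ and all unit $u\in\mathcal H$ satisfy*
$$
\sum_v\big(\lambda_{\max}(A_v+tuu^\top)-\Lambda(t,\langle u,z\rangle^2)\big)_+\le C\sqrt V .
$$
3. *If $\theta<1$ and $t_0\in(0,t_*)$ is fixed, w.h.p. all unit $u\in\mathcal H$ satisfy*
$$
\sum_v\big(\lambda_{\max}(A_v+t_0uu^\top)-\lambda_+\big)_+\le C .
$$

*Proof.* Lemma A.1 and (4) give $\|S_v+tzz^\top\|\to\tau(t,1)$. Part 1 then follows from Lemma A.3.

In part 3, $\Lambda(t_0,m)=\lambda_+$. So parts 2 and 3 bound the same expression over two different sets $\Omega$ of pairs $(t,u)$. Write
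$$
Y_v=S_v+tuu^\top,\qquad \sigma_v^2=\lambda_{\max}(E_vE_v^\top+Y_v),\qquad \rho^2=\Lambda(t,m)-c,
$$
with $\sigma_v\ge0$ and $\rho\ge1$. Both are at most $C$. It therefore suffices to bound
$$
Z_I=\sup_\Omega\sum_{v\in I}(\sigma_v-\rho)
$$
for each of the finitely many sets $I\subseteq\{1,\dots,V\}$.

*Step 1: Gaussian comparison.* Condition on all $S_v$. We have
$$
\sigma_v=\max_{\|h\|=1,\ \|f\|\le1}\Big\{h^\top E_vf+\sqrt{1-\|f\|^2}\sqrt{h^\top Y_vh}\Big\}.
$$
Take new independent vectors $r_v\sim\mathcal N(0,I_{\mathcal H}/d)$ and $r'_v\sim\mathcal N(0,I_{d-1}/d)$. Define $\tilde\sigma_v$ and $\tilde Z_I$ by replacing $h^\top E_vf$ with
$$
\|f\|\langle r_v,h\rangle+\langle r'_v,f\rangle .
$$
This increases the variance of the increment between $(h,f)$ and $(h',f')$ by
$$
\frac1d\Big[(\|f\|-\|f'\|)^2+2\big(1-\langle h,h'\rangle\big)\big(\|f\|\|f'\|-\langle f,f'\rangle\big)\Big]\ge0 .
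$$
The Sudakov–Fernique inequality states that, of two bounded Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler & Taylor, 2007, Theorem 2.2.3). We apply it with index $(t,u,(h_v,f_v)_{v\in I})$. Variances add over views, so $\mathbb EZ_I\le\mathbb E\tilde Z_I$ conditionally.

Both suprema are $\sqrt{2V/d}$-Lipschitz functions of standard Gaussians. Their conditional variances are thus at most $2V/d$, and $Z_I\le\tilde Z_I+o(1)$.

*Step 2: a quadratic bound.* Let $\hat r_v=r_v/\|r_v\|$. Since $\|r_v\|\to a$ and $\|r_v'\|\to1$,
$$
\tilde\sigma_v^2\le\max_{\|h\|=1}\big\{(1+a|\langle\hat r_v,h\rangle|)^2+h^\top Y_vh\big\}+o(1).
$$
Write $\tau=\max\{\tau_+,\tau(t,m)\}=\alpha+ay$. Then $\rho^2=\tau+1+a/y$, and $(1+ax)^2\le1+a/y+\tau x^2$ for all $x$. As $\rho\ge1$, it follows that
$$
\tilde\sigma_v-\rho\le D_v+o(1),\qquad D_v:=\|\tau\hat r_v\hat r_v^\top+Y_v\|-\tau\ge0 .
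$$

*Step 3: summing over views.* Let $u_v$ be the projection of $u$ onto the orthogonal complement of $\hat r_v,g_v,\phi_v$, and put $\delta_v=\|u-u_v\|$. The $\hat r_v$ are asymptotically orthogonal to each other and to the vectors of Lemma A.1. Together with (4), this gives
$$
\sum_v\delta_v^2\le C\quad\text{uniformly in }u.
$$

Consider $Y_v'=S_v+tu_vu_v^\top$. We have $Y_v'\hat r_v=o(1)$, $\|u_v\|\le1$ and $\langle u_v,\xi_v\rangle^2=a\theta m+o(1)$. The vector $\phi_v$ is asymptotically orthogonal to $\xi_v$ and $u_v$, and it contributes an eigenvalue of at most $\alpha+o(1)$. Hence $\|Y'_v\|\le\tau(t,m)+o(1)$. Since $\|Y_v-Y'_v\|\le2t\delta_v$,
$$
\|Y_v\|\le\tau(t,m)+2t\delta_v+o(1),\qquad D_v\le2t\delta_v+o(1).\tag{8}
$$
The Cauchy–Schwarz inequality now proves part 2.

For part 3, we have $\tau=\tau_+$. Let $\eta=(\tau_+-\tau(t_0,1))/3>0$. At most $C$ views have $2t_0\delta_v>\eta$, and by (8) they contribute at most $C$ in total. Every other view has $\|Y_v\|\le\tau_+-\eta$. For such a view, write a unit vector as $h=x\hat r_v+h'$ with $h'\perp\hat r_v$. Since $Y_v\succeq0$,
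$$
h^\top Y_vh\le\frac{\tau_+}{\eta}x^2\,\hat r_v^\top Y_v\hat r_v+\frac{\tau_+}{\tau_+-\eta}h'^\top Y_vh'
\le\frac{\tau_+}{\eta}\hat r_v^\top Y_v\hat r_v+\tau_+(1-x^2).
$$
Thus $D_v\le(\tau_+t_0/\eta)\langle\hat r_v,u\rangle^2+o(1)$, and these terms also sum to at most $C$. □

Part 3 says that a direction of strength below $t_*$ can raise the spectral edges of all views by only a bounded total amount, even if it is chosen after seeing the data. This controls one update.

**Lemma A.5.** *Let $\theta<1$ and fix $t_1\in(0,t_*)$. There is a constant $C_1$, independent of $V$ and $L$, such that for each fixed $L$ the following holds w.h.p. For every $L$-admissible $B$ with $t\le t_1$, the update $B^+$ is $(\omega L+C_1)$-admissible, and its parameters satisfy*
$$
0<t^+\le C_1/V,\qquad m^+\le C_1t+o(1),
$$
*uniformly in $B$. Also, for the initialization in (2), $\gamma K^{(1)}$ is $C_1$-admissible with $0<t\le C_1/V$ and $m=o(1)$.*

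*Proof.* Fix $t_0\in(t_1,t_*)$. By (6) and Lemma A.4(1), $\lambda_+-o(1)\le\lambda_v\le C$. Consequently
$$
h_v^\top A_vh_v\ge\lambda_+-t\langle h_v,u\rangle^2-o(1).
$$
For any unit $u'\in\mathcal H$, testing $A_v+t_0u'u'^\top$ on $h_v$ gives
$$
t_0\langle h_v,u'\rangle^2\le\lambda_{\max}(A_v+t_0u'u'^\top)-\lambda_++t\langle h_v,u\rangle^2+o(1).\tag{9}
$$

We use (9) twice. First, put $\Sigma=\|\sum_vh_vh_v^\top\|$. Summing over $v$ and maximizing over $u'$, Lemma A.4(3) gives $t_0\Sigma\le C+t_1\Sigma$. Hence $\Sigma\le C$. Second, take $u'=z$. Lemma A.4(1) gives
$$
\langle h_v,z\rangle^2\le\frac t{t_0}\langle h_v,u\rangle^2+o(1).\tag{10}
$$

The matrix truncated in the update is
$$
R=\frac\omega V\sum_v[K_v+B]_2=\omega\bar q\bar q^\top+Q,
$$
where
$$
Q=\frac\omega V\sum_v\big((q_v-\bar q)(q_v-\bar q)^\top+\lambda_vh_vh_v^\top\big).
$$
By (6), $q_v-\bar q=\phi_v/\sqrt{1+\gamma}+o(1)$, so $Q=PQP+o(1)$. Lemma A.2 gives $t^+=\|Q\|+o(1)$. A single term of $Q$ gives a lower bound, while (4) and $\Sigma\le C$ give an upper bound:
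$$
\frac{\omega\lambda_+}{V}-o(1)\le t^+\le\frac CV .
$$
Next, $B^+\preceq R$ and $\langle q_v,z\rangle=o(1)$. By (10),
$$
t^+m^+\le z^\top Rz=\frac\omega V\sum_v\lambda_v\langle h_v,z\rangle^2+o(1)
\le\frac t{t_0}u^\top Qu+o(1)\le\frac t{t_0}t^++o(1).
$$
For fixed $V$, $t^+$ is bounded away from zero. Dividing by it proves the bound on $m^+$.

Each truncation changes the operator norm by at most $\lambda_v$ or $t^+$, and $\|\bar K-\bar w\bar w^\top\|\le C$. Therefore $\|B^+-\omega(\bar w\bar w^\top+B)\|\le C$. Since $\omega(1+\gamma)=\gamma$,
$$
\|B^+-\gamma\bar w\bar w^\top\|\le\omega L+C .
$$
None of these constants depends on $L$, which enters only the $o(1)$ terms.

For the initialization, apply Lemma A.2 directly to $K_v$. Now $q_v=w_v+O(n^{-1/2})$, and Lemma A.3 gives $\lambda_v\to\lambda_+$. Since $A_v=M_v|_{\mathcal H}+\omega\phi_v\phi_v^\top+o(1)$, we have $h_v^\top A_vh_v\ge\lambda_+-o(1)$. So (9) holds with $t=0$, and the rest of the argument applies with $R=(\gamma/V)\sum_v[K_v]_2$. □

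*Proof of Theorem 5.1.* It suffices to treat $V$ larger than a constant, since smaller $V$ are covered by increasing $C$.

*Step 1: the minimizer may be taken positive semidefinite.* For a singular value decomposition $X=\sum_is_ip_iq_i^\top$, put
$$
X^{\rm l}=\sum_is_ip_ip_i^\top,\qquad X^{\rm r}=\sum_is_iq_iq_i^\top .
$$
Both operations preserve rank and Frobenius norm, and both fix $K_v$. Expanding in singular vectors and using $2xy\le x^2+y^2$ gives
$$
2\langle X,Y\rangle\le\langle X^{\rm l},Y^{\rm l}\rangle+\langle X^{\rm r},Y^{\rm r}\rangle .
$$
The objective at any point is thus at least the average of its values at the two transformed points. The left transform of a minimizer is therefore a minimizer, and it has the same left singular vectors. We may assume $B=\gamma K^*\succeq0$.

*Step 2: the minimizer is admissible.* Let $\mathcal T(X)=\|X-[X]_2\|_F^2$. After minimizing over $\widetilde K_v$, the $v$-th term of (1) is
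$$
\omega\|K_v-K^*\|_F^2+\frac{\mathcal T(K_v+\gamma K^*)}{1+\gamma}.\tag{11}
$$
Eigenvalue monotonicity gives $\mathcal T(K_v+B)\ge\mathcal T(K_v)$. Interlacing gives
$$
\mathcal T(K_v+\gamma\bar w\bar w^\top)\le\mathcal T(K_v)+\lambda_2(K_v)^2\le\mathcal T(K_v)+C .
$$
Compare $K^*$ with the candidate $\bar w\bar w^\top$. With $\Delta=K^*-\bar w\bar w^\top$ and $N_0=\bar K-\bar w\bar w^\top$, we obtain
$$
\|N_0-\Delta\|_F^2\le\|N_0\|_F^2+C .
$$
Since $\operatorname{rank}\Delta\le3$, this implies $\|\Delta\|_F^2\le2\sqrt3\,\|N_0\|\,\|\Delta\|_F+C$. So $B$ is $L$-admissible for some $L$ independent of $V$. Write $B=\gamma bb^\top+tuu^\top$.

*Step 3: reduction to two scalars.* Expanding (11) shows that $B$ maximizes
$$
F(B)=\frac\omega V\sum_v\|[K_v+B]_2\|_F^2-\|B\|_F^2 .
$$
Keep $b$ fixed, and consider $B'=\gamma bb^\top+t'u'u'^\top$ with $0\le t'\le C$ and a unit vector $u'\perp b$. Let $q_v$ be as in (6) for $B'$, so that $\|q_v\|^2=\lambda_{\max}(K_v+B')$. Testing $K_v+\gamma bb^\top$ on $q_v/\|q_v\|$ gives
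$$
0\le\|q_v\|^4-\lambda_{\max}(K_v+\gamma bb^\top)^2\le2t'\langle q_v,u'\rangle^2\le2t'\langle\phi_v,u'\rangle^2+o(1).
$$
The last inequality uses $u'\perp b$. By (4), the average of these terms is at most $C/V$. Hence, for a number $F_0$ that does not depend on $(t',u')$,
$$
\Big|F(B')-F_0-\frac\omega V\sum_v\lambda_{\max}(A_v+t'u'u'^\top)^2+t'^2\Big|\le\frac CV.\tag{12}
$$

Define
$$
\Psi(t,m)=\omega\Lambda(t,m)^2-t^2,\qquad\Psi^*=\max_{t'\ge0}\Psi(t',1).
$$
The maximum exists because $\Lambda(t',1)=t'+O(1)$ and $\omega<1$. As a competitor to $B$, take a maximizing $t'$, and let $u'=z+o(1)$ be the normalized projection of $z$ onto $b^\perp$. Apply (12) with Lemma A.4(1) to the competitor, and with Lemma A.4(2) to $B$. Optimality gives
$$
\Psi(t,m)\ge\Psi^*-C/\sqrt V.\tag{13}
$$

For $\theta\le1$, let $t'$ correspond to $y\ge1$ through (7). Then $\Lambda(t',1)=a(\nu+y+1/y)$ and $\Lambda(0,1)=a(\nu+2)$. Therefore
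$$
\Psi(t',1)-\Psi(0,1)=\frac\alpha{y^2}\Big[\omega(y-1)^2\big(y^2+2(\nu+1)y+1\big)-(a+y)^2(y-\theta)^2\Big].\tag{14}
$$
This has the same sign as $\theta$ minus the expression minimized in (3).

*Step 4: the case $\theta<\theta_*$.* The difference $\Psi(t',1)-\Psi(0,1)$ equals $-t'^2$ for $t'\le t_*$. By (14), it is negative for $t'>t_*$ too. It is thus bounded above by a negative constant on $[t_*/2,L]$. Since $\Psi(t,m)\le\Psi(t,1)$, inequality (13) forces $t<t_*/2$ for large $V$.

A global minimizer is optimal in each block of variables, so $B=B^+$ for a suitable choice of truncations. Lemma A.5 gives first $0<t\le C/V$, and then $m\le C/V$.

*Step 5: the case $\theta>\theta_*$.* Here $\Psi^*>\Psi(0,1)$. For $\theta\le1$, this follows from (14). For $\theta>1$, we have $\tau(0,1)>\tau_+$ and $\partial_t\tau(0,1)=\theta/(a+\theta)>0$, so $\Psi(\cdot,1)$ has a positive right derivative at zero.

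For large $V$, (13) places $(t,m)$ in the compact set
$$
\mathcal D=\big\{(t',m')\in[0,L]\times[0,1]:\ \Psi(t',m')\ge\tfrac12(\Psi^*+\Psi(0,1))\big\}.
$$
This set is closed under increasing $m'$. On it, $\Lambda(t',m')>\Lambda(0,1)$, which forces $t'>0$ and $\tau=\tau(t',m')>\max\{\tau_+,\alpha+a\theta\}$. Hence
$$
\partial_m\Psi=2\omega\Lambda\,\Big(1-\frac{\alpha}{(\tau-\alpha)^2}\Big)\frac{a\theta t'}{2\tau-\alpha-a\theta-t'}
$$
is continuous and positive on $\mathcal D$, and so is at least $1/C$ there. By (13),
$$
\frac{1-m}{C}\le\Psi(t,1)-\Psi(t,m)\le\Psi^*-\Psi(t,m)\le\frac C{\sqrt V}.
$$
In both cases, the theorem follows from $\operatorname{ov}(K^*)=m+o(1)$. □

### A.3. The proof of Corollary 5.2

By (3), it suffices to show that $(a+y)^2-\omega(y^2+2(\nu+1)y+1)\ge0$ for all $y\ge1$. Multiplied by $1+\gamma$, the left side is
$$
y^2+2\big(a-\gamma(1+\kappa/a)\big)y+(1+\gamma)\alpha-\gamma .
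$$
Under the hypotheses, this is at least $(y-1)^2$. For $\gamma=1$, the hypotheses reduce to $\alpha\ge\kappa$, since $\kappa>1$. Finally, $\kappa<1.3$ when $\beta=1/2$. □

### A.4. The proof of Theorem 5.3

Again we may assume that $V$ is large.

For part 1, apply Lemma A.5 with $t_1=t_*/2$ and $L=C_1/(1-\omega)$. Once $C_1/V\le t_1$, the set of $L$-admissible matrices with $0<t\le C_1/V$ contains $\gamma K^{(1)}$ and is mapped into itself. The lemma holds on a single event for all matrices in this set. On that event, every iterate has $m\le C_1^2/V+o(1)$, uniformly in $T$.

For part 2, choose $t_1$ strictly between $\gamma(\kappa+a\theta)$ and $t_*$. The matrix $\gamma[\bar K]_2$ is $C$-admissible, and by (5) it has $t\le t_1$ w.h.p. for large $V$. Take $L=\max\{C,C_1/(1-\omega)\}$. By Lemma A.5, every iterate after the first update is $L$-admissible with $0<t\le C_1/V$. From the second update on, every iterate therefore has $m\le C_1^2/V+o(1)$. □
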